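# Estimating the largest synaptic current over all geometries in a thin-cleft AMPA receptor model

Claude

*Autonomous unpublished manuscript*

## Abstract

An AMPA receptor conducts only after binding two or more glutamate molecules, so the synaptic current depends on where the receptors sit relative to the release site. We ask how large its mean can be when the cleft, the active zone and the receptor arrangement are all free. We use the height-averaged model of a simply connected cleft, with Brownian molecules that bind irreversibly to four-site saturating receptors.

For release uniform over the cleft, the mean current is at most an explicit value $I_0$, independent of the shapes and of the receptor number. For release uniform over a fraction $\alpha$ of the cleft, it is at most $\frac14I_0(L+\log L+O(1))$, where $L=\log(e/\alpha)$. Both bounds are sharp at low glutamate dose when enough receptors are available. At low dose we find the optimum, up to $O(I_0)$, for every number of receptors and of release domains.

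A critical receptor number $M_*$ appears. Well above it, at low dose and small $\alpha$, several release domains beat any single disc. As $\alpha\to0$, every synapse that reaches the bound to leading order is made of nanocolumns: near a typical release site, about $M_*$ receptors share equally a capture probability of one half. Well below $M_*$, concentric discs are asymptotically optimal at every dose.

## Introduction

Fast excitatory transmission begins when a vesicle empties a few thousand glutamate molecules into the synaptic cleft. They diffuse in a gap about 20 nm high, and either bind AMPA receptors on the post-synaptic density (PSD) or leave through the rim. A receptor with one bound molecule is closed, and its conductance grows with the second, third and fourth [2,3]. The current therefore counts coincidences.

The role of geometry has been studied mostly by simulation [4–6]. Taflia and Holcman [1] asked how the current depends analytically on the cleft, on the number and distribution of receptors, and on the release site. They computed it semi-analytically when the cleft, the PSD and the active zone (AZ) are concentric discs, and proposed that reshaping the PSD is a form of plasticity. Imaging has since shown that receptors are grouped in nanodomains [7,8] which face the release sites and form nanocolumns [9]. Models indicate that both clustering and alignment change the current [10,11].

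These studies compare chosen geometries. They do not say how much geometry can achieve, or which geometry does best. Placement problems have been studied for one-molecule quantities such as the capture rate or the capture time [12–14]. We know of no corresponding result for a multi-binding current over all arrangements.

We obtain such results here, in the height-averaged model with irreversible binding. The upper bounds hold for the full stochastic dynamics at every dose. They are sharp at low dose, and a separate bound is sharp at every dose when receptors are few. The main result, Theorem 2, is a two-term law for the optimal low-dose current, whose second term shows that the concentric design ceases to be optimal when receptors are plentiful. Theorem 3 describes all near-optimal synapses in that regime.

Theorem 1 is deduced from a heat-trace inequality of Harrell and Stubbe [15,16], and Theorem 4 from Talenti's symmetrization theorem [17]. Theorems 2 and 3 rest on an estimate for killed planar Brownian motion, uniform in the killing rate, which we believe is new.

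## Method: the model

### Diffusion and binding in the cleft

As in the appendix of [1], we average over the cleft height $h$. The cleft is a bounded simply connected domain $\Omega\subset\mathbb R^2$. We choose the unit of time so that each molecule is a Brownian motion $X_t$ with generator $\Delta$. It is lost when it reaches $\partial\Omega$.

There are at most $M$ receptors, on disjoint patches of arbitrary shape. Receptor $j$ is described by a bounded measurable rate $\rho_j\ge0$, carried by its patch, with

$$\int\rho_j\le4\pi\varepsilon,\qquad \varepsilon=\frac{k}{4\pi Dh}.$$

Here $k$ is the intrinsic binding rate constant and $D$ is the diffusion constant. We write $\rho=\sum_j\rho_j$. In [1], $\rho$ is constant on a disc.

A vesicle releases $N\ge2$ molecules at one point $x$. We call $\varepsilon N$ the *dose*. A free molecule makes attempts on receptor $j$ at rate $\rho_j(X_t)$. An attempt binds it for good, unless the receptor already holds four molecules. If $b_j$ is the final occupancy and $V>0$ is the driving voltage, the current is $I=V\sum_j\gamma_{b_j}$. We assume

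$$\gamma_0=\gamma_1=0<\gamma_2,\qquad 0\le\gamma_{i+1}-\gamma_i\le i\gamma_2\quad(i=2,3).\tag{1}$$

The conductances $4,10,13$ pS used in [1] satisfy (1).

The point $x$ is uniform in the AZ, a measurable set $A\subset\Omega$ with $|A|=\alpha|\Omega|>0$. Brackets $\langle\cdot\rangle$ denote the average over $A$, and $\bar I=\langle\mathbb E_xI\rangle$. The results involve

$$I_0=V\gamma_2\binom N2\varepsilon,\qquad L=\log\frac e\alpha,\qquad M_*=\frac1{\varepsilon L},\qquad m=\frac M{M_*}.$$

The letters $c$ and $C$ denote positive absolute constants.

### Estimating the mean current

Let $G$ be the Dirichlet Green function of $-\Delta+\rho$ in $\Omega$. A molecule released alone at $x$ binds receptor $j$ with probability $p_j(x)=\int\rho_j(y)G(x,y)\,dy$. Put

$$Q(x)=\frac1\varepsilon\sum_jp_j(x)^2,\qquad S(x)=4\pi\int\rho(y)G(x,y)^2\,dy.$$

Let $\Gamma(p)=\mathbb E\,\gamma_{\min(4,\xi)}$, where $\xi$ is binomial with parameters $N$ and $\min(p,1)$. The following lemma reduces the interacting molecules to a single one.

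**Lemma 1.** *We have $\bar I\le I_0\langle Q\rangle$ and $Q\le S$. Moreover, for every $x$ and every set $\mathcal C$ of receptors,*

$$\mathbb E_xI\ \ge\ V\sum_j\Gamma(p_j)\ \ge\ \frac{I_0}{\varepsilon}\sum_{j\in\mathcal C}\big(p_j^2-Np_j^3\big).$$

## Analytical results for the synaptic current

We begin with release that is not aligned with the receptors.

**Theorem 1.**

*(a) For every bounded open $\Omega\subset\mathbb R^2$ and every bounded $\rho\ge0$,*

$$\int_\Omega S(x)\,dx\le|\Omega|.\tag{2}$$

*Hence $\bar I\le I_0$ whenever $A=\Omega$. With $M$ unrestricted, the supremum of $\bar I/I_0$ over such synapses tends to $1$ as $\varepsilon N\to0$.*

*(b) Let the cleft be the whole plane, with uptake of free molecules at rate $\lambda>0$, so that $G$ is the Green function of $-\Delta+\lambda+\rho$. Let $\rho$ be periodic with mean $\bar\rho$, and let $A$ be a period cell. Then*

$$\frac{\bar I}{I_0}\le\langle S\rangle\le\frac{\bar\rho}{\lambda+\bar\rho}.$$

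*The second inequality is an equality exactly when $\rho$ is constant almost everywhere.*

Thus without alignment, no arrangement exceeds the low-dose current of a large, dense, uniform sheet. Our main result measures what alignment can add.

**Theorem 2.** *Fix $\varepsilon,N,M,\alpha$ and $n\in\{1,2,\dots,\infty\}$. Let $I_{\max}$ be the supremum of $\bar I$ over all clefts, all receptor arrangements, and all active zones of area fraction $\alpha$ that are unions of at most $n$ disjoint discs. For $n=\infty$, allow any measurable active zone. Define*

$$\Psi=\begin{cases}\dfrac{m}{(1+m)^2}\,L,& m\le1,\\[3mm] \dfrac14\Big(L+\log\min(m,n,L)\Big),& m\ge1.\end{cases}$$

*Then*

$$\Psi-C(1+\varepsilon NL^2)\ \le\ \frac{I_{\max}}{I_0}\ \le\ \Psi+C.$$

If $M\ge M_*$, $\alpha\to0$ and $\varepsilon NL\to0$, this gives

$$I_{\max}\sim V\gamma_2\binom N2\,\frac{k}{16\pi Dh}\,\log\frac1\alpha .$$

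If $\varepsilon NL^2\le1$, the second term of $\Psi$ is resolved as well. For $m\le1$, one release disc facing one cluster is optimal up to $O(I_0)$. For $m\ge1$, a one-disc AZ loses $I_0(\frac14\log\min(m,L)-O(1))$, whatever the receptor arrangement. The optimum is then reached, up to $O(I_0)$, by about $\min(m,L)$ separate columns of $\lfloor M_*\rfloor$ receptors each.

The proof also gives a statement about Schrödinger operators alone. Over all bounded simply connected $\Omega$, all bounded $\rho\ge0$ and all $A$ of area fraction $\alpha$,

$$\sup\,\langle S\rangle=\tfrac14(L+\log L)+O(1).$$

This resembles the Brezis–Merle inequality [18], but no norm of $\rho$ is prescribed.

The column structure is forced on every near-optimal synapse.

**Theorem 3.** *Consider any sequence of synapses with $\alpha\to0$ and $\bar I/I_0\ge(\frac14-o(1))L$. There are sets $A'\subset A$ with $|A'|/|A|\to1$ on which the following holds uniformly. For each $x\in A'$ there are a radius $r$ and a set $\mathcal C$ of receptors such that, for a molecule released alone at $x$:*

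1. *It binds within distance $r$ of $x$ with probability $\frac12+o(1)$. With probability $\frac12+o(1)$ it binds or is lost at distance at least $r\alpha^{-1/2+o(1)}$.*
2. *The events "it binds within distance $r$" and "it binds a receptor of $\mathcal C$" differ by a set of probability $o(1)$.*
3. *$|\mathcal C|=(1+o(1))M_*$, and $p_j=(1+o(1))/(2M_*)$ for every $j\in\mathcal C$.*

By Theorem 2, such sequences exist when $M\ge M_*$ and $\varepsilon NL\to0$.

Finally, when receptors are few, the optimum can be found at every dose, with all four binding states contributing.

**Theorem 4.** *Let*

$$I_1=VM\int_0^\infty\Gamma\big(\varepsilon(L-1+t)\big)\,e^{-t}\,dt.$$

*Every synapse satisfies $\bar I\le I_1$. If $m\le\frac12$, some synapse whose cleft, AZ and PSD are concentric discs satisfies $\bar I\ge(1-Cm\log\frac1m)\,I_1$.*

## Discussion

Theorems 1 and 2 bound the plasticity that reshaping alone can provide in this model. The upper bound depends on the geometry only through the area fraction of the AZ and the number of its discs, and it grows only logarithmically in $1/\alpha$.

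The critical number $M_*$ comes from competition for glutamate. A column of $m'M_*$ receptors captures a fraction close to $m'/(1+m')$ of the molecules, and its pair count is proportional to $m'/(1+m')^2$. Past $m'=1$, extra receptors split the same molecules more thinly, so they are better placed in another column.

Take $k=10^7\,\mathrm{M^{-1}s^{-1}}$, $h=20$ nm, $D=0.3\ \mu\mathrm m^2/\mathrm{ms}$, a cleft of radius 500 nm and an AZ of radius 150 nm. Then $\varepsilon\approx2.2\cdot10^{-4}$ and $M_*\approx1300$. A central synapse with 100 receptors lies on the side covered by Theorem 4, which supports the concentric geometry of [1]. With these values, competition for glutamate does not explain the much smaller nanodomains seen in [7,8].

We have not treated unbinding, desensitization, vertical diffusion or the coefficient of variation. The lower bounds use the freedom to choose patch shapes, and the constants $C$ are not evaluated. When $m$ and $\varepsilon NL$ are both of order one or larger, our upper bounds hold but the sharp law remains open.

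## Appendix

### Summary of the method

Appendices A.1 and A.2 prove Lemma 1 and Theorem 1. In A.3 we bound $S(x)$ by the number of length scales over which the final position of a molecule is spread. In A.4 we show that few release points can have a wide spread. The reason is that each such point lies near a cluster that drains a large area, and these areas cannot overlap too much. Theorems 2, 3 and 4 follow in A.5–A.8.

We write $\mathbb D(x,r)$ for a disc and $G_\Omega$ for the Green function with $\rho=0$. We put $g=4\pi G_\Omega$ and, for fixed $x$, $U(y)=4\pi G(x,y)$. For a molecule released alone, $\tau$ is the time at which it binds or is lost, $Y=X_\tau$, and $\mathcal B$ is the event that it binds. Its binding probability is $P(x)=\mathbb P_x(\mathcal B)$. On the event that it binds receptor $j$, $Y$ has density $\rho_jU/4\pi$.

We use two classical facts.

* **Talenti [17].** If $f\ge0$ is bounded and $v=G_\Omega f$, then $v\le\|f\|_\infty|\Omega|/4\pi$ and $|\{v>t\}|\le|\Omega|e^{-4\pi t/\|f\|_1}$. In particular, $\mathbb E_x\tau\le|\Omega|/4\pi$.
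* **Beurling [19].** If $\Omega$ is simply connected and $d=\operatorname{dist}(x,\partial\Omega)$, Brownian motion from $x$ reaches distance $R$ before leaving $\Omega$ with probability at most $C(d/R)^{1/2}$.

### A.1 Reduction to a single molecule

Give each molecule an independent path, run until it leaves $\Omega$, with Poisson attempts along it. Let $\nu_j$ count the molecules whose *first* attempt is on receptor $j$. It is binomial with parameters $N$ and $p_j$.

Every first attempt takes place in the true dynamics, and it is refused only by a full receptor. Hence $b_j\ge\min(\nu_j,4)$. This gives the lower bounds of Lemma 1, because $\Gamma(p)\ge\gamma_2\binom N2p^2(1-p)^{N-2}$ for $p\le1$.

A molecule that makes no attempt does not bind, so $\sum b_j\le\sum\nu_j$. Therefore $\sum(b_j-\min(\nu_j,4))\le\sum(\nu_j-4)_+$. By (1), each conductance step is at most $3\gamma_2$, and

$$\sum_j\gamma_{b_j}\le\sum_j\Big[\gamma_{\min(\nu_j,4)}+3\gamma_2(\nu_j-4)_+\Big]\le\gamma_2\sum_j\binom{\nu_j}2 .$$

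Taking expectations gives $\bar I\le I_0\langle Q\rangle$.

Next, expanding the square and using $\int\rho_j\le4\pi\varepsilon$,

$$0\le\sum_j\frac1{4\pi}\int\rho_j\,(U-p_j/\varepsilon)^2\le S-Q.\tag{3}$$

This proves Lemma 1. We also record that Hölder's inequality gives

$$p_j^3\le\frac{\varepsilon^2}{4\pi}\int\rho_jU^3.\tag{4}$$

### A.2 Release without alignment

Let $\phi_i$ be real orthonormal Dirichlet eigenfunctions of $-\Delta+\rho$, with eigenvalues $E_i$. Put $T_i=\int|\nabla\phi_i|^2$ and $Z(t)=\sum e^{-tE_i}$. We first recall the argument of [15,16].

For each coordinate $x_a$ we have $(-\Delta+\rho-E_i)(x_a\phi_i)=-2\partial_a\phi_i$. With $w_{il}=\sum_{a=1}^2(\int x_a\phi_i\phi_l)^2$, this gives

$$\sum_l(E_l-E_i)w_{il}=2,\qquad\sum_l(E_l-E_i)^2w_{il}=4T_i .$$

Multiply the first identity by $e^{-tE_i}$, sum and symmetrize. Convexity of the exponential yields

$$2Z=\frac12\sum_{i,l}(e^{-tE_i}-e^{-tE_l})(E_l-E_i)w_{il}\le\frac t4\sum_{i,l}(e^{-tE_i}+e^{-tE_l})(E_l-E_i)^2w_{il}=2t\sum_iT_ie^{-tE_i}.$$

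Now put $v_i=\int\rho\phi_i^2=E_i-T_i$. The last inequality reads $t\sum v_ie^{-tE_i}\le-(tZ)'$. Integrate over $t>0$ and use $Z(t)\le|\Omega|/(4\pi t)$:

$$\iint\rho(y)G(x,y)^2\,dx\,dy=\sum_i\frac{v_i}{E_i^2}\le\frac{|\Omega|}{4\pi}.$$

This is (2).

For sharpness, let $\Omega$ be the unit square, with Dirichlet eigenvalues $\lambda_i$, and let $\rho\equiv s$. By Weyl's law, $\langle S\rangle=4\pi\sum s/(\lambda_i+s)^2\to1$ as $s\to\infty$. Fix $s$, and cut $\Omega$ into equal square receptors, as large as the constraint on $\int\rho_j$ allows. As $\varepsilon\to0$, the cell averages of $G(x,\cdot)$ converge in $L^2$, so $\langle Q\rangle\to\langle S\rangle$. By (4), the cubic term in Lemma 1 is $O_s(\varepsilon N)\,I_0$. This proves (a).

For (b), Lemma 1 holds with the same proof. Apply (2) to $W=\lambda+\rho$ on a large disc. Its Green function at $x$ dominates the Green function $G^R$ of $-\Delta+W$ in $\mathbb D(x,R)$, whenever this smaller disc is contained in the large one. The quantity $\int W G^R(x,\cdot)^2$ is periodic in $x$. Letting first the large disc and then $R$ tend to infinity gives

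$$\Big\langle4\pi\int WG^2\,dy\Big\rangle\le1 .$$

Let $\omega$ be the Brownian bridge of duration $t$ from $0$ to $0$. The Feynman–Kac formula and Jensen's inequality give

$$\Big\langle4\pi\int G^2\,dy\Big\rangle=\int_0^\infty\Big\langle\mathbb E\,e^{-\int_0^tW(x+\omega_u)\,du}\Big\rangle\,dt\ge\frac1{\lambda+\bar\rho}.$$

Subtracting $\lambda$ times this from the previous bound proves the inequality. Equality forces $t^{-1}\int_0^t\rho(x+\omega_u)\,du=\bar\rho$ almost surely, for almost every $x$ and $t$. Letting $t\to0$ gives $\rho=\bar\rho$ almost everywhere. Constant $\rho$ gives equality by direct computation. ∎

### A.3 The current and the spread of the final position

For fixed $x$, define

$$B(s)=\mathbb P_x(\mathcal B,\ |Y-x|\le s),\qquad F(s)=\mathbb P_x(|Y-x|>s).$$

Then $B+F\le1$, and $B$ is continuous with $B(0)=0$. For $0<a\le\infty$, put

$$J^a(x)=2\int_0^aB(s)F(s)\,\frac{ds}s,\qquad J=J^\infty .$$

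For a given synapse $J$ is bounded in $x$, since $\rho$ and $\Omega$ are bounded.

Apply Dynkin's formula to the logarithmic potential of a test function. For almost every $y$, it gives

$$U(y)=2\,\mathbb E_x\log\frac{|y-Y|}{|y-x|}\le2\,\mathbb E_x\log\Big(1+\frac{|Y-x|}{|y-x|}\Big)\le2\log2+2\int_{|y-x|}^\infty F(s)\frac{ds}s.\tag{5}$$

Since $S=\mathbb E_x[U(Y);\mathcal B]$, Fubini's theorem yields

$$S\le J+2\log2.\tag{6}$$

For $0<\delta<\frac12$, the set $\{s<a:\ B(s)>\delta,\ F(s)>\delta\}$ is empty or an interval $(r,R)$ with $r>0$. In the second case

$$B(r)=\delta,\qquad\mathbb P_x(|Y-x|\ge R)\ge\delta .$$

Define the *spread* $\Lambda^a_\delta(x)=\log(R^2/r^2)$, with value $0$ if the set is empty, and write $\Lambda_\delta=\Lambda^\infty_\delta$.

Let $u=\min(B,F)\le\frac12$. Then $BF\le u(1-u)=\int_0^u(1-2\delta)\,d\delta$. Integrating in $s$,

$$J^a\le\int_0^{1/2}(1-2\delta)\,\Lambda_\delta^a\,d\delta.\tag{7}$$

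The weight in (7) has total mass $\frac14$. Also, $\Lambda_\delta(x)=0$ when $\delta\ge P(x)$.

### A.4 A wide spread is rare

**Lemma 2.** *Let $0<\delta<\frac12$ and $0<r<R$. Suppose that $B(r)\ge\delta$ and $\mathbb P_x(|Y-x|\ge R)\ge\delta$. Put $H(w)=\mathbb P_w(\mathcal B,\ |Y-x|\le r)$. Then*

$$\int_{\Omega\cap\mathbb D(x,R)}H(w)\,dw\ \ge\ \frac{c\,\delta^4R^2}{1+J^R(x)} .$$

*Proof.* Let $\beta=\delta/16$, and let $r_0\le r$ be the least radius with $B(r_0)=\beta$. Let $d=\operatorname{dist}(x,\partial\Omega)$ and $\varrho=\min(r_0,d)$.

On $(r_0,R)$ we have $BF\ge\beta\delta$, so $2\beta\delta\log(R/r_0)\le J^R$. Beurling's estimate gives $R/d\le C\delta^{-2}$. Together these give

$$1+2\log\frac R{\beta\varrho}\le C\delta^{-2}(1+J^R).\tag{8}$$

*Step 1: most points near $x$ behave like $x$.* Let $\pi_0(w)$ be the probability of an attempt before a path from $w$ leaves $\mathbb D(x,\varrho)$. It is continuous and superharmonic in that disc, because $\Delta(1-\pi_0)=\rho(1-\pi_0)\ge0$. Also $\pi_0(x)\le B(\varrho)\le\beta$.

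Let $D'$ be the closed disc with centre $x$ and radius $\beta\varrho$. The mean of $\pi_0$ over $D'$ is at most $\beta$. So the compact set $E=\{w\in D':\pi_0(w)\le4\beta\}$ has $|E|\ge\frac34|D'|$.

Let $f(w)$ be either $H(w)$ or $\mathbb P_w(|Y-x|\ge R)$, with $\tau=0$ for $w\in\partial\Omega$. Let $\tilde f$ be the Poisson integral of its values on $\partial\mathbb D(x,\varrho)$. The strong Markov property gives $|f-\tilde f|\le\pi_0$. Since $0\le\tilde f\le1$, we have $|\nabla\tilde f|\le2/\varrho$ on $D'$. Thus for $w\in E$,

$$|f(w)-f(x)|\le4\beta+2\beta+\beta\le\delta/2 .$$

Consequently

$$H(w)\ge\delta/2,\qquad\mathbb P_w(|Y-x|\ge R)\ge\delta/2\qquad(w\in E).\tag{9}$$

*Step 2: reverse the paths.* Let $\sigma$ be the minimum of $\tau$ and the exit time from $\mathbb D(x,R)$. Let $\theta(w)$ be the expected time spent in $E$ before $\sigma$, starting from $w$.

This is at most the time that a free Brownian motion spends in $D'$ before leaving $\mathbb D(x,R)$. The expectation of the latter is largest from the centre, so

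$$\theta\le\theta_0:=\frac{|D'|}{4\pi}\Big(1+2\log\frac R{\beta\varrho}\Big).$$

Apply the strong Markov property at the hitting time of $E$, once for $H$ and once for $\theta$. By (9),

$$H(w)\ge\frac\delta2\,\mathbb P_w(\text{hit }E\text{ before }\sigma)\ge\frac{\delta\,\theta(w)}{2\theta_0}.$$

The Green function of $-\Delta+\rho$ in $\Omega\cap\mathbb D(x,R)$ is symmetric, so

$$\int_{\Omega\cap\mathbb D(x,R)}\theta=\int_E\mathbb E_w\sigma\,dw .$$

For $w\in E$, (9) gives $4\,\mathbb E_w\sigma=\mathbb E_w|X_\sigma-w|^2\ge\frac\delta2(R/2)^2$. Hence the integral of $H$ is at least $c\,\delta^2R^2|D'|/\theta_0$, and (8) completes the proof. ∎

**Lemma 3.** *Let $A_0\subset\Omega$ have positive measure, and let $0<a\le\infty$. Let $K>0$ be an upper bound for the integral of $P$ over the points of $\Omega$ within distance $a$ of $A_0$. Then on $A_0$,*

$$\Lambda_\delta^a\le\log_+\frac{K(1+J^a)}{|A_0|}+e_\delta,$$

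*where $e_\delta\ge0$ has mean at most $C\log(1/\delta)$ over $A_0$.*

*Proof.* Let $e_\delta$ be the positive part of $\Lambda_\delta^a$ minus the logarithmic term. Suppose $e_\delta(x)>t>0$. Then $x$ has an interval $(r,R)$ with $R\le a$. Writing $H_x$ for the function in Lemma 2,

$$r^2=R^2e^{-\Lambda_\delta^a}\le e^{-t}\,\frac{|A_0|}K\,\frac{R^2}{1+J^a}\le C\delta^{-4}e^{-t}\,\frac{|A_0|}K\int_{\Omega\cap\mathbb D(x,R)}H_x .$$

By the Vitali covering lemma, there are disjoint closed discs $\overline{\mathbb D}(x_i,r_i)$ of this kind whose fivefold dilations cover $\{e_\delta>t\}$. A molecule binds in at most one of them, so $\sum_iH_{x_i}\le P$. Summing the last display over $i$ gives

$$|\{e_\delta>t\}|\le C\delta^{-4}e^{-t}|A_0|.$$

Integrating the minimum of this bound and $|A_0|$ over $t$ proves the lemma. ∎

### A.5 The upper bound in Theorem 2

By symmetry of $G$ and Talenti's bound,

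$$\int_\Omega P=\int\rho(y)\,\mathbb E_y\tau\,dy\le\varepsilon M|\Omega| .$$

So Lemma 3 applies with $A_0=A$, $a=\infty$ and $K=\min(1,\varepsilon M)|\Omega|$. Using $\log(1+J)\le\log L+(1+J)/L$, we get

$$\Lambda_\delta\le L+\log_+\min(m,L)+\frac{1+J}L+e_\delta .$$

Insert this in (7) and average. Since $L\ge1$ and $J$ is bounded, the term $J/(4L)$ can be absorbed on the left, giving $\langle J\rangle\le CL$. We may therefore include $(1+J)/L$ in $e_\delta$:

$$\Lambda_\delta\le L+\log_+\min(m,L)+e_\delta,\qquad\langle e_\delta\rangle\le C\log(1/\delta).\tag{10}$$

By Lemma 1, it suffices to show that $\langle S\rangle\le\Psi+C$.

*The case $m\ge1$.* Equations (6), (7) and (10) give

$$\langle S\rangle\le\tfrac14\big(L+\log\min(m,L)\big)+C .$$

Now suppose that $A$ is a union of at most $n<\infty$ disjoint discs $A_i$. Apply Lemma 3 to $A_i$, with $a$ its radius and $K=4|A_i|$. This gives $\Lambda^a_\delta\le\log4+J^a+e_\delta$. By (7), $J^a$ has mean at most $C$ over $A_i$.

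For the untruncated interval $(r,R)$, we have

$$\delta R^2\le\mathbb E_x|Y-x|^2=4\,\mathbb E_x\tau\le|\Omega|/\pi .$$

Hence $\Lambda_\delta\le\Lambda_\delta^a+\log(|\Omega|/(\delta|A_i|))$. The mean of $S$ over $A_i$ is therefore at most $\frac14\log(|\Omega|/|A_i|)+C$. By concavity of the logarithm,

$$\langle S\rangle\le\frac14\sum_i\frac{|A_i|}{|A|}\log\frac{|\Omega|}{|A_i|}+C\le\frac14\log\frac n\alpha+C .$$

The two bounds together give $\langle S\rangle\le\Psi+C$.

*The case $m\le1$.* Let $\varphi(u)=u(1-u)$ for $u\le\frac12$, and $\varphi(u)=\frac14$ for $u\ge\frac12$. Since $\Lambda_\delta=0$ for $\delta\ge P$, equations (6), (7) and (10) give

$$S\le L\varphi(P)+e,\qquad e\ge0,\quad\langle e\rangle\le C .$$

By Cauchy–Schwarz, $P^2\le\varepsilon MS$. So $z=S/L$ satisfies $z\le\varphi(\sqrt{mz})+e/L$.

The number $z_0=m/(1+m)^2$ satisfies $\varphi(\sqrt{mz_0})=z_0$. Since $\varphi$ is concave and $\varphi(0)=0$, for $z\ge z_0$ we have

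$$\varphi(\sqrt{mz})\le\sqrt{zz_0}\le\tfrac12(z+z_0).$$

Thus $z\le z_0+2e/L$ in all cases, and $\langle S\rangle\le\Psi+C$. ∎

### A.6 The lower bound in Theorem 2

If $\alpha>1/256$ or $\varepsilon L>1$, the asserted lower bound is negative for large $C$. So assume $\alpha\le1/256$ and $\varepsilon L\le1$.

We build $q$ columns of $M'$ receptors each.

* If $m\le1$, take $q=1$ and $M'=M$.
* If $m>1$, take $q=\lfloor\min(m,n,L)\rfloor$ and $M'=\lfloor M_*\rfloor$.

In both cases $qM'\le M$, $q\le L$ and $\mu:=\varepsilon M'\le1/L$.

Let $\Omega$ be the unit disc. Choose $q$ points $c_i$ of a square grid of spacing $1/(2\lceil\sqrt q\rceil)$ in $[-\frac14,\frac14]^2$. Let $A$ be the union of the discs $A_i=\mathbb D(c_i,\sqrt{\alpha/q})$. Their radius is at most a quarter of the spacing. Put $\rho=4\pi\mu/|A_i|$ on each $A_i$, and cut $A_i$ into $M'$ receptors of equal area.

For $z,w\in A$ we have $g(z,w)=-2\log|z-w|+O(1)$. Put $L'=\log(q/\alpha)\le2L$, and let $g_i(z)$ be the mean of $g(z,\cdot)$ over $A_i$. Then

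$$g_i=L'+O(1)\ \text{ on }A_i,\qquad g\le t_{il}:=C-2\log|c_i-c_l|\ \text{ on }A_i\times A_l\quad(l\ne i).$$

At most $Cqs^2$ other centres lie within distance $s$ of $c_i$. Hence $\sum_{l\ne i}t_{il}^2\le Cq$.

Fix $x\in A_i$, and let $P_l$ be the probability of binding in $A_l$. It equals $\mu$ times the mean of $U$ over $A_l$. Since $U\le g(x,\cdot)$, we have $P_l\le\mu t_{il}$ for $l\ne i$. The strong Markov property gives $U(y)=g(x,y)-\mathbb E_x[g(Y,y);\mathcal B]$. Averaging over $y\in A_i$,

$$P_i\ge\mu\Big(L'-C-P_i(L'+C)-\mu\sum_{l\ne i}t_{il}^2\Big)\ge\mu\,(L'-L'P_i-C'),$$

where we used $\mu q\le1$. So $P_i\ge\mu(L'-C')_+/(1+\mu L')$.

Let $\mathcal C$ be the set of receptors in $A_i$, and put $z=\mu L'$. By Cauchy–Schwarz and (4),

$$\frac1\varepsilon\sum_{j\in\mathcal C}p_j^2\ge\frac{P_i^2}\mu\ge\frac{z}{(1+z)^2}L'-C,\qquad\sum_{j\in\mathcal C}p_j^3\le C\varepsilon^2\mu L^3\le C\varepsilon^2L^2 .$$

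Lemma 1 now gives

$$\frac{\bar I}{I_0}\ge\frac z{(1+z)^2}L'-C(1+\varepsilon NL^2).$$

If $m\le1$, then $L'=L-1$ and $z=m(1-1/L)$, so the main term is $\Psi+O(1)$.

If $m>1$, then $L'/4=\Psi+O(1)$ and $|z-1|\le\varepsilon L+(1+\log L)/L$. Since $z/(1+z)^2\ge\frac14-\frac14(z-1)^2$, the main term is at least $\Psi-C(1+\varepsilon^2L^3)$. Finally $\varepsilon^2L^3\le\varepsilon L^2$. This proves Theorem 2. ∎

### A.7 Structure of near-optimal synapses

Put $e=\int_0^{1/2}(1-2\delta)e_\delta\,d\delta$, so that $\langle e\rangle\le C$. Lemma 1 and equations (6), (7) and (10) give the chain

$$Q\le S\le J+2\log2\le\int_0^{1/2}(1-2\delta)\Lambda_\delta\,d\delta+2\log2\le\frac{L+\log L}4+e+2\log2 .$$

By hypothesis, the two ends differ by $o(L)$ on average. By Markov's inequality there is a set $A'$, of relative measure tending to $1$, on which $e=o(L)$ and every member of the chain is $L/4+o(L)$. From now on $x\in A'$, and all estimates are uniform in $x$.

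Together with (10), this gives $\int_0^{1/2}(1-2\delta)|\Lambda_\delta-L|\,d\delta=o(L)$. Since $\Lambda_\delta$ is monotone in $\delta$, we get $\Lambda_\delta/L\to1$ for each fixed $\delta$. Let $\delta\uparrow\frac12$ slowly enough that this remains true, and let $(r,R)$ be the corresponding interval.

The events $\mathcal N=\{\mathcal B,\ |Y-x|\le r\}$ and $\{|Y-x|\ge R\}$ are disjoint, and each has probability at least $\delta$. Also $R/r=e^{\Lambda_\delta/2}=\alpha^{-1/2+o(1)}$. This proves part 1.

Define three random variables that vanish off $\mathcal B$. When the molecule binds receptor $j$, let

$$Z_1=2\int_{|Y-x|}^\infty F(s)\frac{ds}s,\qquad Z_2=U(Y),\qquad Z_3=p_j/\varepsilon .$$

Their means are $J$, $S$ and $Q$. We compare them in turn.

* We have $Z_1\ge\delta\Lambda_\delta\mathbf 1_{\mathcal N}$, and the difference has mean $J-\delta^2\Lambda_\delta=o(L)$.
* By (5), $Z_2\le Z_1+2\log2$. Since $J-S=o(L)$, it follows that $\mathbb E_x|Z_1-Z_2|=o(L)$.
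* By (3), $\mathbb E_x[(Z_2-Z_3)^2/Z_2;\mathcal B]\le S-Q$. So $\mathbb E_x|Z_2-Z_3|\le\sqrt{S(S-Q)}=o(L)$.

Hence $\mathbb E_x|Z_3-\frac L2\mathbf 1_{\mathcal N}|\le\zeta^2L$ for some $\zeta\to0$. Let

$$\mathcal C=\{j:\ |p_j/\varepsilon-L/2|\le\zeta L\}.$$

On the symmetric difference of $\mathcal N$ and the event of binding in $\mathcal C$, we have $|Z_3-\frac L2\mathbf 1_{\mathcal N}|\ge\zeta L$ once $\zeta\le\frac14$. That difference thus has probability at most $\zeta$, which proves part 2.

Each $j\in\mathcal C$ has $p_j=(1+o(1))\varepsilon L/2$, and these probabilities sum to $\frac12+o(1)$. This proves part 3. ∎

### A.8 Few receptors at arbitrary dose

A path run until it leaves $\Omega$ carries an attempt on receptor $j$ with probability at most $v_j(x)=(G_\Omega\rho_j)(x)$. The paths are independent, so $\mathbb E_x\gamma_{b_j}\le\Gamma(v_j(x))$.

Talenti's bound gives $|\{v_j>\varepsilon s\}|\le|\Omega|e^{-s}$. For $x$ uniform in $A$, the probability that $v_j(x)>\varepsilon(L-1+t)$ is therefore at most $e^{-t}$. Since $\Gamma$ is nondecreasing, $\bar I\le I_1$.

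For the lower bound we use

$$\Gamma(up)\ge u^4\,\Gamma(p)\qquad(0\le u\le1).\tag{11}$$

To see this, keep each success of the binomial independently with probability $u$. The first four successes, or all of them if there are fewer, survive with probability at least $u^4$.

Let $\Omega$ be the unit disc, $A=\{|x|^2<\alpha\}$ and $T=4\log(1/m)$. Tile the disc $D_T=\{|y|^2<\alpha e^{-T}\}$ by $M$ receptors of equal area, with $\rho$ constant there and $\int\rho_j=4\pi\varepsilon$.

Write $|x|^2=\alpha e^{-t}$. Then $t$ is a standard exponential variable, and $g(x,0)=L-1+t$. If $t\le T/2$, then $|y|/|x|\le m$ on $D_T$. Harnack's inequality gives $g(x,y)=(1+O(m))\,g(x,0)$ there.

Moreover $G_\Omega\rho\le\varepsilon M(L+T)\le m(1+T)$. The resolvent identity $U=g(x,\cdot)-G_\Omega(\rho U)$ and the bound $U\le g(x,\cdot)$ now give

$$p_j(x)\ge\big(1-Cm\log\tfrac1m\big)\,\varepsilon(L-1+t).$$

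By Lemma 1 and (11), the range $t\le T/2$ contributes at least $1-C'm\log\frac1m$ times its share of $I_1$.

For $t\ge1$, monotonicity and (11) give

$$\Gamma(\varepsilon L)\le\Gamma(\varepsilon(L-1+t))\le t^4\,\Gamma(\varepsilon L).$$

The range $t>T/2$ therefore accounts for at most a fraction $e\int_{T/2}^\infty t^4e^{-t}\,dt\le Cm$ of $I_1$. This proves Theorem 4. ∎
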